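# Sparse Additive Change Point Detection and Localization under an Arbitrary Background Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a single change in the middle half of $n$ independent observations on $[0,1]^d$. The distribution before the change is unknown and unrestricted. The log density ratio is a sum of $s$ univariate functions from the unit Sobolev ball of integer order $m\ge1$. For $d\ge\max(s^3,\log n)$ and jump sizes below a constant, we determine the minimax detection boundary and the minimax localization error up to constant factors. Both contain a new term caused by unknown dependence between coordinates. For a fixed jump, and ignoring powers of $\log d$, detection takes $s^{1+1/(4m)}$ observations when the coordinates are independent and $s^{1+2/(4m+1)}$ in general. A bounded localization error takes $s^{1+1/(2m)}$. The upper bounds need no eigenvalue or incoherence condition, but the procedure searches over all supports. A convex program succeeds at a fixed jump with about $s^2$ observations, and we show that statistics of low order need about as many.

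**Key words:** high-dimensional change point; minimax rate; RKHS; sparse additive model; unknown covariance

## 1. Introduction

Monitoring systems in neuroscience, genetics and finance often record more variables than time points. A change typically involves few of them, and it may alter the shape of their distribution without moving the mean. The variables are also dependent, in ways that the analyst can neither specify nor estimate.

Let $\boldsymbol x_1,\ldots,\boldsymbol x_n$ be independent, with *background distribution* $P$ up to time $\tau$ and *post-change distribution* $Q$ afterwards. Xing, Shang, Miao and Du treat this problem in fixed dimension, using penalized likelihood in a reproducing kernel Hilbert space (RKHS). They leave the high-dimensional case open. They propose the sparse additive structure of Raskutti et al. [2012], suggest that $s\log d\ll n$ may suffice for localization with $s$ relevant coordinates, and anticipate computational difficulties. We take up this problem, imposing the structure on the change and none on $P$.

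**Example:** *Multichannel EEG.* A focal seizure affects a limited number of channel and frequency features. Volume conduction and common referencing make some combinations of features nearly constant. A shift in such a combination can be large for the joint distribution and almost invisible in each margin. Changes of this kind produce the new term in our rates.

Parametric theory for high-dimensional changes is well developed for means [Wang and Samworth, 2018, Enikeeva and Harchaoui, 2019, Liu et al., 2021]. On the nonparametric side, Padilla et al. [2021, 2023] study smooth densities in fixed dimension. Zhao and Feng [2026] and Cai et al. [2026] develop scans for distributional changes in high dimensions, and Kanrar et al. [2024] train a classifier on the two ends of the sequence. Covariance-regularized kernel statistics appear in Harchaoui et al. [2008] and Hagrass et al. [2024].

The closest minimax results are those of Gayraud and Ingster [2012] and Kotekal and Gao [2024]. They detect a sparse additive signal in Gaussian white noise, where the components are orthogonal and the noise is known. The first two terms of our detection boundary have the form found there. The second term of our localization rate reflects the trade-off in likelihood-free testing [Gerber and Polyanskiy, 2024, Gerber et al., 2023]. An unknown covariance is known to obstruct inference on signal strength in dense linear models [Verzelen and Gassiat, 2018, Kong and Valiant, 2018]. To our knowledge, its cost has not been determined for sparse additive alternatives, even with $\tau$ known.

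Our results are expressed through the quantity

$$
r=\underbrace{\frac1{\kappa^2}}_{r_1}+\underbrace{\frac{s^{1+1/(2m)}}{n\,\kappa^{4+1/m}}}_{r_2}+\underbrace{\frac{s^{4m+2}}{n^{4m}\,\kappa^{8m+2}}}_{r_3},\tag{1.1}
$$

where $\kappa$ is the jump size defined in Section 2.1. Suppose that $d\ge\max(s^3,\log n)$ and that $\kappa$ is below a constant. Then a change in the middle half is detectable if and only if $n\gtrsim rs\log d$. Above this boundary the minimax localization error has order $r$, and below it the error has order $n$. The term $r_1$ is the usual error for known distributions, and $r_2$ is the cost of learning the shape of the change. The term $r_3$ is the cost of unknown dependence.

For a fixed small $\kappa$, the sample sizes are as follows, up to powers of $\log d$.

| Task | General $m$ | Cubic splines |
|---|---|---|
| Detection, independent coordinates | $s^{1+1/(4m)}$ | $s^{9/8}$ |
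| Detection, arbitrary background | $s^{1+2/(4m+1)}$ | $s^{11/9}$ |
| Bounded localization error, arbitrary background | $s^{1+1/(2m)}$ | $s^{5/4}$ |
| Sufficient for a convex program, necessary for low-order statistics | $s^2$ | $s^2$ |

Thus, for this class, $s\log d\ll n$ does not guarantee even consistent localization.

Section 2 gives the test and the detection boundary. Section 3 treats localization, Section 4 treats computation, and Section 5 lists what remains open. All proofs are in the Supplementary Material below.

## 2. Change Point Detection

### 2.1 Model Setup

The observations $\boldsymbol x_i=(x_i^{(1)},\ldots,x_i^{(d)})\in[0,1]^d$ are independent, with $n\ge24$ and $d\ge2$. Let $\mathcal T=\mathbb Z\cap[n/4,3n/4]$. We test $H_0:\boldsymbol x_1,\ldots,\boldsymbol x_n\sim P$, with $P$ arbitrary, against

$$
H_1:\ \boldsymbol x_1,\ldots,\boldsymbol x_\tau\sim P,\qquad \boldsymbol x_{\tau+1},\ldots,\boldsymbol x_n\sim Q,\qquad\tau\in\mathcal T.
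$$

Fix an integer $m\ge1$. Let $\mathcal H$ be the Sobolev space on $[0,1]$ with $\|f\|_{\mathcal H}^2=\sum_{k=0}^m\int(f^{(k)})^2$. It is an RKHS with a bounded kernel $\mathcal K$. For $1\le s\le d$, put

$$
\mathcal G_s=\Big\{\boldsymbol x\mapsto\sum_{j\in S}g_j(x^{(j)}):\ |S|=s,\ \|g_j\|_{\mathcal H}\le1\Big\}.
$$

Write $Pf=\int f\,dP$, $M=(P+Q)/2$ and $u=d(Q-P)/d(P+Q)$, so that $|u|\le1$. The subscript $M$ refers to $L^2(M)$. The *gain* of a function $f$ is

$$
\gamma(f)=Qf-Pf-Mf^2=2\langle u,f\rangle_M-\|f\|_M^2=\|u\|_M^2-\|u-f\|_M^2.\tag{2.1}
$$

For a jump size $0<\kappa\le1$, define

$$
\begin{aligned}
\mathcal C_s(\kappa)&=\{(P,Q):\gamma(g)\ge\kappa^2\text{ for some }g\in\mathcal G_s\},\\
\mathcal A_s(\kappa)&=\{(P,Q)\in\mathcal C_s(\kappa):\log(dQ/dP)\in\mathcal G_s\}.
\end{aligned}
$$

We prove upper bounds over $\mathcal C_s(\kappa)$, which puts no model on the density ratio. We prove lower bounds over the sparse additive model $\mathcal A_s(\kappa)$. The rates therefore apply to both.

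The jump size has a familiar meaning. The norm $\|u\|_M$ is equivalent to the Hellinger distance, and $\kappa\le\|u\|_M$. Conversely, suppose that $g=\log(dQ/dP)$ lies in $\mathcal G_s$ and $|g|\le B$. Then $u=\tanh(g/2)$, and a small multiple of $g$ has gain at least $c(B)\|u\|_M^2$.

Below, $c$ and $C$ denote positive constants depending only on $m$. In the upper bounds they may also depend on the error probabilities $\alpha,\delta\in(0,1)$. Hilbert space norms are written $|\cdot|$.

### 2.2 A Penalized Score Test

Let $\nu=\lfloor n/24\rfloor$. For $i\le6\nu$, draw an independent fair sign $y_i$. Set $z_i=\boldsymbol x_i$ if $y_i=-1$ and $z_i=\boldsymbol x_{n+1-i}$ otherwise. The pairs $(z_i,y_i)$ are i.i.d., with $z_i\sim M$ and $\mathbb E(y_i\mid z_i)=u(z_i)$. Divide them into six blocks of size $\nu$.

*Step 1: stratify by leverage.* For each $S$ of size $s$, let $\phi(\boldsymbol x)=(\mathcal K(x^{(j)},\cdot))_{j\in S}\in\mathcal H^s$. For $\lambda>0$, put

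$$
A_\lambda=\lambda I+\sum_{\text{block }1}\phi(z_i)\otimes\phi(z_i),\qquad
\ell_\lambda(\boldsymbol x)=\langle\phi(\boldsymbol x),A_\lambda^{-1}\phi(\boldsymbol x)\rangle.
$$

For each power of two $\lambda\in[1,n]$, form the two feature maps

$$
\psi=\mathbf 1_\Omega A_\lambda^{-1/2}\phi,\qquad
\Omega=\{\ell_\lambda\le1\}\quad\text{or}\quad\Omega=\{\ell_\lambda\le1<\ell_{\lambda/2}\}.\tag{2.2}
$$

Both satisfy $|\psi|\le1$. Regions of the second kind isolate the parts of the sample space where the covariance is only just learnable at penalty $\lambda$.

*Step 2: learn scores.* For each $\psi$, let $B_t$ be $I$ plus the sum of $\psi(z_i)\otimes\psi(z_i)$ over the first $t$ points of blocks 2 and 3. Draw $t$ uniformly from $\{\nu,\ldots,2\nu-1\}$ and set

$$
f_\psi(\boldsymbol x)=\sum_{\text{block }4}y_i\langle\psi(z_i),B_t^{-1}\psi(\boldsymbol x)\rangle.
$$

Write $[\,\cdot\,]$ for truncation to $[-1,1]$. Let $\mathcal F$ be the list of all functions $[\beta f_\psi]/2$, where $\beta\in[n^{-2},1]$ is a power of two. Its length is deterministic and satisfies $|\mathcal F|\le Cd^s\log^2n$.

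*Step 3: validate.* Let $\widehat f$ maximize

$$
G(f)=\sum_{\text{block }5}\{2y_if(z_i)-f(z_i)^2\}
$$

over $\mathcal F$. Reject $H_0$ when

$$
G(\widehat f)\ge2\log(|\mathcal F|/\alpha).\tag{2.3}
$$

The procedure uses $s$ and $m$, but not $\kappa$.

### 2.3 Type-I Error and the Detection Boundary

For a feature map $\psi$, let $b=M(u\psi)$ and $\Sigma=M(\psi\otimes\psi)$. Define its signal and noise levels by

$$
Z=\nu^2\langle b,(I+\nu\Sigma)^{-1}b\rangle,\qquad W=\nu\operatorname{tr}\Sigma.
$$

**Lemma 1.** *Let $(P,Q)\in\mathcal C_s(\kappa)$ and $n\kappa^2\ge Cs$. With probability at least $1-\delta$ over block 1, one of the maps (2.2) satisfies $\min(Z,Z^2/W)\ge cn/r$.*

**Lemma 2.** *Fix a map with $|\psi|\le1$ and $Z\ge C$. With probability at least $1-\delta$,*

$$
\langle u,f_\psi\rangle_M\ge cZ/\nu,\qquad\|f_\psi\|_M^2\le C(Z+W)/\nu.
$$

Neither lemma requires the sample covariance to be close to its mean in operator norm. This is what allows an arbitrary background without extra logarithmic factors.

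Define $n^*=n_1+n_2+n_3$, where

$$
n_1=\frac{s\log d}{\kappa^2},\qquad
n_2=\Big(\frac s{\kappa^2}\Big)^{1+\frac1{4m}}\sqrt{\log d},\qquad
n_3=\frac s{\kappa^2}\,(s^2\log d)^{\frac1{4m+1}}.
$$

The conditions $n\gtrsim n^*$ and $n\gtrsim rs\log d$ are equivalent, because

$$
\frac{rs\log d}n=\frac{n_1}n+\Big(\frac{n_2}n\Big)^2+\Big(\frac{n_3}n\Big)^{4m+1}.\tag{2.4}
$$

**Theorem 1.** *There is a constant $\kappa_0=\kappa_0(m)>0$ such that the following hold.*

*(a) The test (2.3) has level $\alpha$ under every $P$.*

*(b) If $d\ge\log n$ and $n\ge Cn^*$, its power is at least $1-\delta$ for every $(P,Q)\in\mathcal C_s(\kappa)$ and $\tau\in\mathcal T$.*

*(c) Let $d\ge s^3$, $\kappa\le\kappa_0$ and $n\le cn^*$. For every test, the maximal type-I error and the maximal type-II error over $\mathcal A_s(\kappa)$ sum to at least $0.9$. This holds even if $\tau$ is known.*

The next result shows that $n_3$ is due to dependence.

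**Corollary 1.** *Restrict $P$ and $Q$ to product measures. Then parts (b) and (c) hold with $n_1+n_2$ in place of $n^*$. In (b), the test is run with supports of size one and takes polynomial time.*

The source of $n_3$ can be described informally. Give each active coordinate $D$ degrees of freedom. With fewer than about $sD$ informative observations, a direction of very small variance cannot be found. Smoothness allows a change of constant size in that direction whose squared mean shift, in standardized features, is only $D^{2m}/s$. This shift is undetectable when $sD\,(D^{2m}/s)^2\lesssim s\log d$. Solving for $D$, and making only a fraction of order $\kappa^2$ of the observations informative, gives $n_3$.

## 3. Change Point Localization

Let $\bar f$ be the average of $\widehat f(z_i)$ over block 6. We estimate the change point by

$$
\widehat\tau\in\operatorname*{argmin}_{t\in\mathcal T}\sum_{6\nu<i\le t}\{\widehat f(\boldsymbol x_i)-\bar f\}.\tag{3.1}
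$$

**Theorem 2.** *(a) If $d\ge\log n$ and $n\ge Cn^*$, then for every $(P,Q)\in\mathcal C_s(\kappa)$ and $\tau\in\mathcal T$,*

$$
\mathbb P(|\widehat\tau-\tau|\le Cr)\ge1-\delta.
$$

*(b) If $d\ge s^3$, $\kappa\le\kappa_0$ and $n\ge C$, then every estimator $\widetilde\tau$ satisfies*

$$
\sup_{(P,Q)\in\mathcal A_s(\kappa),\ \tau\in\mathcal T}\mathbb P\{|\widetilde\tau-\tau|\ge c\min(n,r)\}\ge0.4.
$$

*If also $n\le cn^*$, this holds with $n/5$ in place of $c\min(n,r)$.*

For a fixed jump, $r\asymp1+(s^{1+1/(2m)}/n)^{4m}$. The minimax error falls from order $n$ to order $n/(s\log d)$ at the detection boundary. It then decreases like $n^{-4m}$ until it is bounded.

## 4. Computation

The procedure above visits $\binom ds$ supports. For a convex alternative, let $\Phi(t)=t^2$ for $|t|\le1$ and $\Phi(t)=2|t|-1$ otherwise. Let $\widetilde g$ minimize, to within $1/n$,

$$
\frac1\nu\sum_{\text{block }1}\{\Phi(g(z_i))-2y_ig(z_i)\}
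\quad\text{over}\quad g=\sum_{j=1}^dg_j(x^{(j)}),\quad\sum_j\|g_j\|_{\mathcal H}\le s.\tag{4.1}
$$

By the representer theorem this is a convex program in $\nu d$ variables. Apply (2.3) and (3.1) with $\mathcal F=\{[\widetilde g]/2\}$.

A statistic has *order $q$* if it is a sum of arbitrary functions, each depending on at most $q$ observations. This covers polynomials of degree $q$ and U-statistics of order $q$ with any fixed kernel. It also covers their sums over candidate change points.

**Theorem 3.** *(a) Let $n\kappa^4\ge Cs^2\log d$. The convex procedure has level $\alpha$. For every $(P,Q)\in\mathcal C_s(\kappa)$ and $\tau\in\mathcal T$, with probability at least $1-\delta$, it rejects and satisfies $|\widehat\tau-\tau|\le C/\kappa^2$.*

*(b) Let $s\ge C$, $d\ge s^3$, $\kappa\le1/2$ and $1\le q\le s/30$. Suppose that $n\kappa^2\le cs^2/(q\log s)$. For each $\tau$ there are a null law $\mathbb P_0$ and a mixture $\mathbb P_1$ of alternatives from $\mathcal A_s(\kappa)$ such that every statistic $U$ of order $q$ satisfies*

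$$
(\mathbb E_1U-\mathbb E_0U)^2\le Cd^{-1/3}\operatorname{Var}_0U.
$$

Part (a) is the usual slow-rate argument for $\ell_1$ constraints. Part (b) uses the samplewise degree of Brennan et al. [2021]. Hiding a direction of small variance is the negative spike idea of Bandeira et al. [2020]. Buhai et al. [2024] and Kelner et al. [2024] used it to obtain quadratic gaps in sparse linear regression. Part (b) is evidence of computational hardness, and it does not rule out all polynomial-time tests.

## 5. Discussion

In the sparse range considered here, unknown dependence has two distinct costs. It changes the minimax exponents through $r_3$. It also creates a gap between optimal and low-order tests, whereas independent coordinates admit an optimal test in polynomial time.

Several questions remain open. The lower bounds assume $d\ge s^3$, and we do not determine the rates for dense changes. The two parts of Theorem 3 match up to logarithms only when $1/\kappa$ and $q$ are at most polylogarithmic. Finally, we have not treated changes near the ends of the sequence or dependence over time.

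## Supplementary Material

### S.1 Proofs of Lemmas 1 and 2

We bound expected leverages by exchangeability and the Sherman–Morrison formula, as in Forster and Warmuth [2002], Cohen et al. [2015] and Mourtada and Rosasco [2022].

**Lemma S.1.** *For any $N$ points with features $\phi_1,\ldots,\phi_N\in\mathcal H^s$, the operator $\Gamma=\sum_i\phi_i\otimes\phi_i$ satisfies*

$$
\operatorname{tr}\{\Gamma(\Gamma+\lambda I)^{-1}\}\le C_*s(N/\lambda)^{1/(2m)},
$$

*where $C_*$ depends only on $m$.*

*Proof.* The operator in braces is bounded by both $I$ and $\Gamma/\lambda$. For any orthogonal projection $\Pi$, its trace is therefore at most

$$
\operatorname{rank}\Pi+\lambda^{-1}\sum_i|(I-\Pi)\phi_i|^2.
$$

If $N\le\lambda$, take $\Pi=0$ and use $|\phi_i|^2\le Cs$.

Otherwise let $D=\lceil(N/\lambda)^{1/(2m)}\rceil$. In each component, let $I-\Pi$ project onto the functions whose derivatives of orders $0,\ldots,m-1$ vanish at $0,1/D,\ldots,(D-1)/D$. Taylor's formula gives $\|f\|_\infty\le D^{1/2-m}\|f\|_{\mathcal H}$ for these functions. The trace is thus at most $smD+sND^{1-2m}/\lambda\le(m+1)sD$. ∎

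**Proof of Lemma 1.** It suffices to obtain failure probability $4\delta$. Choose $g\in\mathcal G_s$ with $\gamma(g)\ge\kappa^2$ and use its support. Then $g=\langle\theta,\phi\rangle$ with $|\theta|^2\le s$. Put

$$
\mathcal E=\nu\kappa^2,\qquad V=Mg^2,\qquad J=M(ug),\qquad J(\Omega)=M(ug\mathbf 1_\Omega).
$$

Since $2J-V\ge\kappa^2$, we have $J\ge\kappa^2/2$ and $J\ge\kappa\sqrt V$.

*Leverage bounds.* Add an independent point $z_0\sim M$ to block 1. Its leverage among the $\nu+1$ points is $\ell_\lambda(z_0)/\{1+\ell_\lambda(z_0)\}$. Exchangeability and Lemma S.1 give

$$
\mathbb E\,\nu M(\ell_\lambda\mathbf 1\{\ell_\lambda\le1\})\le Cs(\nu/\lambda)^{1/(2m)}.\tag{S.1}
$$

Suppose that $N$ of these points have leverage above $1/2$. Deleting the other points can only increase their leverages, so $N/2\le C_*s(N/\lambda)^{1/(2m)}$. By exchangeability,

$$
\mathbb E\,\nu M(\ell_\lambda>1)\le N_\lambda:=\{(2C_*s)^{2m}/\lambda\}^{1/(2m-1)}.\tag{S.2}
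$$

*The regions.* Let $\lambda_*$ be the smallest power of two that is at least $\mathcal E/s$. Let $\lambda_0\ge\lambda_*$ be the smallest power of two with $N_{\lambda_0}\le\delta\mathcal E/4$. If $\lambda_0>\lambda_*$, minimality gives

$$
\lambda_0\le Cs^{2m}/\mathcal E^{2m-1}.\tag{S.3}
$$

Both values lie in $[1,n]$ because $n\kappa^2\ge Cs$. Put $\lambda_k=2^{-k}\lambda_0$. The set $\{\ell_{\lambda_0}\le1\}$ is the disjoint union of

$$
\Omega_*=\{\ell_{\lambda_*}\le1\}\qquad\text{and}\qquad
\Omega_k=\{\ell_{\lambda_k}\le1<\ell_{\lambda_{k+1}}\}\quad(k\ge0,\ \lambda_k>\lambda_*).
$$

Let $Z_*,W_*$ and $Z_k,W_k$ belong to the corresponding maps (2.2). Since $m\ge1$, (S.2) gives $\mathbb EW_k\le N_{\lambda_{k+1}}\le2^k\mathcal E$. By Markov's inequality and a union bound over $k$, the following all hold with probability at least $1-4\delta$:

$$
\sum_{\text{block }1}g(z_i)^2\le\frac{\nu V}\delta,\quad
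M(\ell_{\lambda_0}>1)\le\frac{\kappa^2}4,\quad
W_*\le Cs\Big(\frac s{\kappa^2}\Big)^{\frac1{2m}},\quad
W_k\le C2^{5k/4}\mathcal E.
$$

On this event, Cauchy–Schwarz gives $|J(\{\ell_{\lambda_0}>1\})|\le\kappa\sqrt V/2\le J/2$. Hence either $J(\Omega_*)\ge J/4$, or $J(\Omega_k)\ge c2^{-k/8}J$ for some $k$.

*The signal.* Consider a region with penalty $\lambda\ge\mathcal E/s$ and $J(\Omega)\ge\eta J$, where $\eta>0$. Cauchy–Schwarz with $v=A_\lambda^{1/2}\theta$ gives

$$
Z\ge\frac{\nu^2\langle b,v\rangle^2}{\langle v,(I+\nu\Sigma)v\rangle}
\ge\frac{\nu^2\eta^2J^2}{\lambda s+C\nu V}\ge c\eta^2\frac{\mathcal E^2}{\lambda s}.
$$

The last step uses both lower bounds on $J$.

In the first case, $Z_*\ge c\mathcal E\ge cn/r_1$ and $Z_*^2/W_*\ge cn/r_2$.

In the second case, put $\bar Z=\mathcal E^2/(\lambda_0s)\le\mathcal E$. Then $Z_k\ge c2^{3k/4}\bar Z$, and (S.3) yields

$$
\min(Z_k,Z_k^2/W_k)\ge c\bar Z^2/\mathcal E\ge c\,\mathcal E^{4m+1}/s^{4m+2}\ge cn/r_3.\qquad∎
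$$

**Proof of Lemma 2.** For fixed $B\succeq I$, the Sherman–Morrison formula and $|\psi|\le1$ imply

$$
\mathbb E(B+\psi\otimes\psi)^{-1}\preceq B^{-1}-\tfrac12B^{-1}\Sigma B^{-1}\preceq(B+\Sigma/2)^{-1}.\tag{S.4}
$$

The second inequality is $I-X\preceq(I+X)^{-1}$ for $X\succeq0$. Applying (S.4) to one observation at a time gives $\mathbb EB_\nu^{-1}\preceq2(I+\nu\Sigma)^{-1}$. The first inequality in (S.4) telescopes over $\nu\le t<2\nu$. For the random index $t$, we obtain

$$
\mathbb E(B_t^{-1}\Sigma B_t^{-1})\preceq\frac2\nu\,\mathbb EB_\nu^{-1}\preceq\frac4\nu(I+\nu\Sigma)^{-1}.\tag{S.5}
$$

Given $B_t$, the function $f_\psi$ is a sum of $\nu$ i.i.d. terms. Therefore

$$
\mathbb E\|f_\psi\|_M^2\le\nu^2\mathbb E\langle b,B_t^{-1}\Sigma B_t^{-1}b\rangle+\nu\,\mathbb E\operatorname{tr}(B_t^{-1}\Sigma B_t^{-1}\Sigma)\le4(Z+W)/\nu.
$$

Markov's inequality gives the second claim.

The conditional mean of $\langle u,f_\psi\rangle_M$ is $\nu\langle b,B_t^{-1}b\rangle$. By (S.5), its expected conditional variance is at most $4Z/\nu^2$. For $v=(I+\nu\Sigma)^{-1}b$,

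$$
\langle b,B_t^{-1}b\rangle\ge\langle b,v\rangle^2/\langle v,B_tv\rangle,\qquad\mathbb E\langle v,B_tv\rangle\le2\langle b,v\rangle.
$$

Thus the conditional mean is at least $\delta Z/(6\nu)$ with probability at least $1-\delta/3$. Chebyshev's inequality gives the first claim when $Z\ge C$. ∎

### S.2 Proofs of the Upper Bounds

**Lemma S.2.** *Let $\mathcal F$ be a fixed list of functions bounded by $1/2$. Suppose that it contains $f_0/2$, where $\gamma(f_0)\ge\gamma_0$ and $\nu\gamma_0\ge C\log(2|\mathcal F|)$. Then, with probability at least $1-\delta$, the test (2.3) rejects and $|\widehat\tau-\tau|\le C/\gamma_0$.*

*Proof.* The summands of $G(f)$ are bounded and have variance at most $7\|f\|_M^2$. By Bernstein's inequality, with probability at least $1-\delta/3$, every $f\in\mathcal F$ satisfies

$$
|G(f)/\nu-\gamma(f)|\le\tfrac12\|f\|_M^2+\gamma_0/8.
$$

For $f=f_0/2$, we have $\gamma(f)-\frac12\|f\|_M^2\ge\gamma(f_0)/2$. Hence $G(\widehat f)\ge3\nu\gamma_0/8$, and the test rejects.

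Put $\mu=\langle u,\widehat f\rangle_M$. The same event gives $2\mu-\frac12\|\widehat f\|_M^2\ge\gamma_0/4$. Thus $\mu\ge\gamma_0/8$ and $\|\widehat f\|_M^2\le4\mu$. Under $P$ and $Q$, the function $\widehat f$ has means $M\widehat f-\mu$ and $M\widehat f+\mu$, and variances at most $8\mu$. By Chebyshev's inequality, $|\bar f-M\widehat f|\le\mu/2$ except with probability $16/(\nu\mu)$.

If this holds and $|\widehat\tau-\tau|=k\ge1$, then the centered sum of the $k$ scores on one side of $\tau$ has absolute value at least $k\mu/2$. These observations are independent of the six blocks. For partial sums $S_k$ of independent centered variables with variances at most $v$, the Hájek–Rényi inequality states that

$$
\mathbb P\Big(\max_{k\ge l}|S_k|/k\ge\epsilon\Big)\le\frac{2v}{l\epsilon^2}.
$$

The two sides therefore contribute at most $128/(l\mu)$ to $\mathbb P(|\widehat\tau-\tau|\ge l)$. Take $l=\lceil C/\gamma_0\rceil$. ∎

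**Proof of Theorem 1(a).** Under $H_0$, the labels in block 5 are fair signs independent of the $z_i$ and of $\mathcal F$. Conditionally on these,

$$
\mathbb Ee^{G(f)/2}=\prod_i\cosh\{f(z_i)\}\,e^{-f(z_i)^2/2}\le1.
$$

Apply Markov's inequality and a union bound. ∎

**Proof of Theorems 1(b) and 2(a).** By (2.4), $n/r\ge Cs\log d$. Condition on block 1 and apply Lemma 2 to the map from Lemma 1. Choose a power of two $\beta$ within a factor of two of $c'Z/(Z+W)$, with $c'$ small. It belongs to the grid because $Z\ge1$, $W\le\nu$ and $n\ge C$. Then

$$
\gamma(\beta f_\psi)\ge\frac{cZ^2}{\nu(Z+W)}\ge\frac cr.
$$

Truncation cannot reduce the gain, by (2.1) and $|u|\le1$. Since $d\ge\log n$, we have $\log(2|\mathcal F|)\le Cs\log d$. Apply Lemma S.2 conditionally on $\mathcal F$, with $\gamma_0=c/r$. ∎

**Upper bound in Corollary 1.** Take $g\in\mathcal G_s$ with $\gamma(g)\ge\kappa^2$. Put $\Delta_j=Qg_j-Pg_j$ and $v_j=(\operatorname{Var}_Pg_j+\operatorname{Var}_Qg_j)/2$. Independence gives $\gamma(g)\le\sum_j(\Delta_j-v_j)$, so some $j$ has $\Delta_j-v_j\ge\kappa^2/s$.

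The function $\bar g=g_j-Mg_j$ has $\|\bar g\|_{\mathcal H}\le C$ and $M\bar g^2=v_j+\Delta_j^2/4\le C\Delta_j$. A small constant multiple of $\bar g$ therefore belongs to $\mathcal G_1$ and has gain at least $c\kappa^2/s$. Apply Theorem 1(b) with sparsity one and this squared jump size. The third term of $n^*$ is then dominated by the first. ∎

**Proof of Theorem 3(a).** The level follows as in Theorem 1(a). The loss in (4.1) is 4-Lipschitz and vanishes at zero. By symmetrization and contraction, its expected uniform deviation is at most

$$
Cs\,\mathbb E\max_{j\le d}\Big\|\nu^{-1}\sum_i\varepsilon_i\mathcal K(z_i^{(j)},\cdot)\Big\|_{\mathcal H}\le Cs\sqrt{(\log d)/\nu},
$$

where the $\varepsilon_i$ are fair signs. Indeed, each norm has mean at most $C/\sqrt\nu$ and is subgaussian at that scale by bounded differences.

Since $\Phi(t)\le t^2$, some feasible function has population loss at most $-\kappa^2$. With probability at least $1-\delta/2$, the population loss of $\widetilde g$ is then at most $-\kappa^2/2$. Truncation does not increase this loss, so $\gamma([\widetilde g])\ge\kappa^2/2$. Lemma S.2 completes the proof. ∎

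### S.3 Two Priors

Assume $d\ge s^3$ from now on. Fix a smooth $\zeta$ with compact support in $(0,1)$, with $\zeta(1/4)=1$ and $\zeta(3/4)=-1$. For an integer $D\ge1$, let $P_0$ have independent coordinates, each uniform on the $2D$ points

$$
(l+1/4)/D,\qquad(l+3/4)/D,\qquad0\le l<D.
$$

Take $s$ disjoint groups of $\lfloor d/s\rfloor$ coordinates. Form $S$ by choosing one coordinate uniformly from each group. Draw i.i.d. symmetric weights $w_{jl}\in[-1,1]$ for $j\in S$, and set the others to zero. Define

$$
T_w(\boldsymbol x)=\sum_{j\in S}\sum_{l=0}^{D-1}w_{jl}\,\zeta(Dx^{(j)}-l).
$$

Each component has Sobolev norm at most $D^m\|\zeta\|_{\mathcal H}$. Hence $2aT_w\in\mathcal G_s$ whenever $0<a\le a_0D^{-m}$, for a constant $a_0\in(0,1]$.

We use two families of densities $h_w^\pm$ with respect to $P_0$.

* **Independent family.** The weights are fair signs, and $h_w^\pm\propto\exp(\pm aT_w)$.
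* **Dependent family.** The weights are uniform on $[-1,-1/2]\cup[1/2,1]$, and $h_w^\pm\propto\exp\{-(aT_w\mp1)^2/2\}$.

Swapping the two points of every cell preserves $P_0$ and changes the sign of every $T_w$. Consequently $\log(h_w^+/h_w^-)=2aT_w$ in both families, and

$$
\chi=\chi(w,w'):=P_0(h_w^+h_{w'}^+)=P_0(h_w^-h_{w'}^-).
$$

For a parameter $\omega\in(0,1]$, the alternatives are

$$
P=(1-\omega)\delta_0+\omega h_w^-P_0,\qquad Q=(1-\omega)\delta_0+\omega h_w^+P_0,\tag{S.6}
$$

where $\delta_0$ is the point mass at the origin. Since $T_w(0)=0$, the log density ratio is still $2aT_w$. The gain of any multiple of $T_w$ is multiplied by $\omega$. The null distribution is $(1-\omega)\delta_0+\omega P_0$.

Let $w,w'$ be independent draws from the prior. The overlap $k=|S\cap S'|$ is binomial with parameters $s$ and $p=1/\lfloor d/s\rfloor$, where $sp\le2d^{-1/3}$. For $j\in S\cap S'$, put $\rho_j=D^{-1}\sum_lw_{jl}w'_{jl}$. Given the supports, these variables are independent and satisfy $|\rho_j|\le1$. By Hoeffding's lemma,

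$$
\mathbb Ee^{t\rho_j}\le e^{t^2/(2D)},\qquad\text{and hence}\qquad\mathbb Ee^{D\rho_j^2/4}\le\sqrt2.\tag{S.7}
$$

Finally, put

$$
R=\frac{P_0(T_wT_{w'})}s=\frac1s\sum_{j\in S\cap S'}\rho_j,\qquad
\sigma=\frac1{a\sqrt s},\qquad
\Delta=\frac{\operatorname{dist}(w',\mathbb Rw)}{\sqrt{sD}}.
$$

**Lemma S.3.** *There is an absolute constant $\sigma_0>0$ with the following property. In the dependent family, suppose that*

$$
a\le a_0D^{-m},\qquad a^{-2}\ge80\log s,\qquad\sigma\le\sigma_0.\tag{S.8}
$$

*Then:*

*(i) the pair (S.6) has $\gamma(aT_w/2)\ge\omega/4$;*

*(ii) $|\chi-1|\le C(\sigma^2|R|+R^2+k/s^2)$ whenever $|R|\le1/8$;*

*(iii) $\chi\le C\min(1/\Delta,\sqrt s)$.*

*Proof.* Since $s\ge\sigma^{-2}$, a small $\sigma_0$ forces $s$ to be large. Let $\varphi(t,t')$ be the characteristic function of $(T_w,T_{w'})/\sqrt s$ under $P_0$. Both variances lie in $[1/4,1]$, and the covariance is $R$. We have $\varphi=\prod_jP_0\cos\xi_j$, where $\xi_j$ is the contribution of coordinate $j$ to $(tT_w+t'T_{w'})/\sqrt s$.

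On the box $|t|,|t'|\le\sqrt s/2$, every $|\xi_j|\le1$. There,

$$
0<\varphi(t,t')\le\exp\{-P_0(tT_w+t'T_{w'})^2/(3s)\}.\tag{S.9}
$$

Outside the box we use $|\varphi|\le1$ and $\sigma^2s\ge80\log s$, which gives

$$
\int_{|t|>\sqrt s/2}(1+t^2)e^{-\sigma^2t^2/2}dt\le C\sigma^{-3}e^{-\sigma^2s/16}\le Cs^{-7/2}.\tag{S.10}
$$

In particular, $e^{-\sigma^2(t^2+t'^2)/2}$ has integral at most $Cs^{-3}$ outside the box.

(i) Let $Y=aT_w$. The Fourier representation of the Gaussian function gives

$$
F_w(v):=P_0e^{-(Y-v)^2/2}=\frac\sigma{\sqrt{2\pi}}\int\cos(\sigma vt)\,e^{-\sigma^2t^2/2}\varphi(t,0)\,dt.
$$

For $v=1$, the integrand is at least $1/4$ on $|t|\le1$. It is nonnegative on $|t|\le1/\sigma$, since $1/\sigma\le\sqrt s/2$. The rest of the integral is small by (S.9) and (S.10). Hence $F_w(1)\ge c\sigma$.

The same bounds give $|F_w'(1)|+|F_w''(1)|\le C\sigma^3$. Under $h_w^+P_0$, therefore,

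$$
\mathbb E(Y-1)=\frac{F_w'(1)}{F_w(1)}=O(\sigma^2),\qquad
\mathbb E(Y-1)^2-1=\frac{F_w''(1)}{F_w(1)}=O(\sigma^2).
$$

Thus $\gamma(Y/2)=\omega(\mathbb EY-\mathbb EY^2/4)=\omega\{1/2+O(\sigma^2)\}$.

(ii) Write $\varrho^2=t^2+t'^2$. Applying the Fourier representation twice,

$$
\chi=\frac{\sigma^2}{2\pi F_w(1)F_{w'}(1)}\iint\cos\{\sigma(t+t')\}\,e^{-\sigma^2\varrho^2/2}\varphi(t,t')\,dt\,dt'.\tag{S.11}
$$

The prefactor is bounded. Replacing $\varphi$ by $\varphi_0=\varphi(t,0)\varphi(0,t')$ makes the right side equal to one. If $k=0$, then $\varphi=\varphi_0$, so assume $k\ge1$.

On the box, $\log P_0\cos\xi_j=-P_0\xi_j^2/2+O(\varrho^4/s^2)$. Only shared coordinates contribute to $\varphi/\varphi_0$, and so

$$
\log(\varphi/\varphi_0)=-Rtt'+O(k\varrho^4/s^2).
$$

For $|R|\le1/8$, (S.9) bounds both $\varphi$ and $\varphi_0$ by $e^{-\varrho^2/24}$. Using $|e^x-e^y-e^y(x-y)|\le\frac12\max(e^x,e^y)(x-y)^2$, we obtain

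$$
\varphi-\varphi_0=-Rtt'\varphi_0+O\big\{(R^2+k/s^2)(\varrho^4+\varrho^8)e^{-\varrho^2/24}\big\}.
$$

Insert this in (S.11). The function $\varphi_0$ is even in each variable. Only the part $-\sin(\sigma t)\sin(\sigma t')$ of the cosine therefore contributes to the leading term, whose integral is $O(\sigma^2|R|)$. The complement of the box contributes $O(s^{-3})=O(k/s^2)$.

(iii) The covariance matrix of $(T_w,T_{w'})/\sqrt s$ is the Gram matrix of $(w,w')/\sqrt{sD}$. Its determinant is at least $\Delta^2/4$, and $\Delta\le1$. Integrating (S.9) in (S.11) gives $\chi\le C/\Delta$. Also $\chi\le\sup h_w^+\le1/F_w(1)\le C\sqrt s$. ∎

**Lemma S.4.** *Assume (S.8) with $\sigma_0$ sufficiently small, and put $x=D\sigma^4$. There is $c_1>0$ such that every positive integer $L\le c_1sD$ satisfies $\mathbb E\chi^L\le1.01e^{sx}$. If $x\le(\log d)/6$, then $\mathbb E\chi^L\le1.01$.*

*Proof.* We have $D\le s$, $R^2\le s^{-1}\sum_j\rho_j^2$ and $\sigma^2|\rho_j|\le\sigma^4+\rho_j^2$. For small $c_1$, Lemma S.3(ii) gives, on $\{|R|\le1/8\}$,

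$$
L\log\chi\le\sum_{j\in S\cap S'}(x+D\rho_j^2/4+1/4).
$$

By (S.7), this event contributes at most $(1+2pe^x)^s$ to $\mathbb E\chi^L$.

Hoeffding's inequality gives $\mathbb P(|R|>1/8)\le2e^{-sD/128}$. Given $w$ and $S'$, the $sD$ nonzero weights of $w'$ have joint density at most one. If $\Delta\le t$, they lie in a cylinder of length $2\sqrt{sD}$ and radius $t\sqrt{sD}$. Its volume gives $\mathbb P(\Delta\le t)\le(Ct)^{sD-1}$.

Lemma S.3(iii) now implies $\mathbb E\chi^{2L}\le C^{2L}$ for $4L\le sD-1$. By Cauchy–Schwarz, for small $c_1$ the event $\{|R|>1/8\}$ contributes at most $2e^{-sD/512}$. Hence

$$
\mathbb E\chi^L\le(1+2pe^x)^s+2e^{-s/512}.
$$

Both claims follow from $sp\le2d^{-1/3}$, because $s$ and $d$ are large. ∎

**Lemma S.5.** *Let $\kappa\le\kappa_0$, with $\kappa_0$ sufficiently small. There is a prior of the form (S.6), supported on $\mathcal A_s(\kappa)$, such that $N=\lceil100n\omega\rceil$ satisfies*

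$$
\mathbb E\chi^{3N}\le1.01e^{Cn/r},\qquad\text{and}\qquad\mathbb E\chi^{3N}\le1.01\ \text{ if }n\le cn^*.
$$

*Proof.* First consider the independent family with $\omega=1$. Choose $a$ by $s\tanh^2a=2\kappa^2$, and take $D=\lfloor(a_0/a)^{1/m}\rfloor\asymp(s/\kappa^2)^{1/(2m)}$. Direct calculation gives

$$
\gamma(T_w\tanh a)\ge2\kappa^2(1-2\kappa^2)\ge\kappa^2,\qquad
\chi=\prod_{j\in S\cap S'}(1+\rho_j\tanh^2a).
$$

Put $t=3N\tanh^2a$ and $x=\min\{t,t^2/(2D)\}$. By (S.7) and $|\rho_j|\le1$,

$$
\mathbb E\chi^{3N}\le(1-p+pe^x)^s,\qquad sx\le\frac{Cn}{r_1+r_2}.\tag{S.12}
$$

The moment is at most $e^{sx}$. It is also at most $\exp\{2d^{-1/3}(e^x-1)\}$, which is below $1.01$ when $x\le c\log d$.

If $n\kappa^2\le c_2s\log d$ for a small fixed $c_2$, then $x\le c\log d$ and both claims hold. If $r_3\le C_1(r_1+r_2)$, with $C_1$ chosen below, they follow from (S.12) and (2.4).

In the remaining case, use the dependent family with

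$$
\omega=4\kappa^2,\qquad D=\lceil C_2n\kappa^2/s\rceil,\qquad a=a_0D^{-m}.
$$

Since $n\kappa^2>c_2s\log d$, we can fix $C_2$ so that $3N\le c_1sD$ and $a^{-2}\ge D\ge80\log s$. Moreover,

$$
\sigma^4=\frac{D^{4m}}{a_0^4s^2}\le\frac{Cr_1}{r_3}\le\frac C{C_1}.
$$

Now choose $C_1$ large enough for (S.8). Lemma S.3(i) places the prior in $\mathcal A_s(\kappa)$. Finally, $sD\sigma^4\le Cn/r_3\le Cn/r$. Lemma S.4 and (2.4) give both claims. ∎

### S.4 Proofs of the Minimax Lower Bounds

Take $N$ independent observations, each drawn from $h_w^+P_0$ or $h_w^-P_0$ according to a fixed pattern of signs. Let $L_w$ be their likelihood ratio against $P_0^{\otimes N}$, and put $\bar L=\mathbb E_wL_w$. Then $\mathbb E_0\bar L^2=\mathbb E\chi^N$, which is nondecreasing in $N$ by Jensen's inequality.

The next lemma extracts information from this moment even when it is large. Banks et al. [2018] use second moments in a related way for estimation lower bounds.

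**Lemma S.6.** *Append $1\le l\le N$ observations that all have sign $+$, or all have sign $-$. For every $\epsilon>0$, the total variation distance between the two resulting mixtures is at most*

$$
\sqrt{e^\epsilon-1}+\big(e^{-\epsilon N/l}\,\mathbb E\chi^{3N}\big)^{1/2}.
$$

*Proof.* Let $L^\pm$ be the two mixture likelihood ratios. Under the null, and given the first $N$ observations, the second moment of $L^\pm-\bar L$ is

$$
\mathbb E_{w,w'}L_wL_{w'}(\chi^l-1)\le(e^\epsilon-1)\bar L^2+\mathbb E_{w,w'}L_wL_{w'}\chi^l\mathbf 1\{\chi^l>e^\epsilon\}.
$$

Take square roots and then expectations. Since $\mathbb E_0\bar L=1$,

$$
\mathbb E_0|L^\pm-\bar L|\le\sqrt{e^\epsilon-1}+\big(\mathbb E\chi^{N+l}\mathbf 1\{\chi^l>e^\epsilon\}\big)^{1/2}.
$$

On the indicated event, $\chi^{N+l}\le\chi^{3N}e^{-\epsilon N/l}$. The triangle inequality finishes the proof. ∎

**Proof of Theorem 1(c) and the lower bound in Corollary 1.** Use the prior of Lemma S.5. Call an observation *active* if it is not the origin. The active indices have the same law under the null and under every alternative, so we may condition on them. Their number is at most $N$ with probability at least $0.99$.

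If $n\le cn^*$, the total variation distance between the null and the mixture is therefore at most $0.01+\frac12\sqrt{0.01}=0.06$, for every $\tau$. This proves (c).

If $n\le c(n_1+n_2)$, then (S.12) gives the same conclusion for the independent family, which consists of product measures. ∎

**Proof of Theorem 2(b).** Use the same prior and compare

$$
\tau_1=\lceil n/4\rceil,\qquad\tau_2=\tau_1+l,\qquad l=\lfloor c_3\min(n,r)\rfloor.
$$

For any fixed small $c_3$, we have $l\ge1$ once $n\ge C$ and $\kappa_0$ is small.

With probability at least $0.98$, there are at most $N$ active observations in total and at most $100l\omega$ between the two locations. Additional observations of known sign cannot reduce total variation, so Lemma S.6 applies conditionally. With $\epsilon=10^{-3}$, it bounds the distance between the mixtures by

$$
0.02+\sqrt{e^\epsilon-1}+\{1.01\exp(Cn/r-\epsilon n/l)\}^{1/2}.
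$$

This is at most $0.1$ for small $c_3$. Every estimator therefore errs by at least $l/2$ with probability at least $0.45$ under one of the mixtures.

If $n\le cn^*$, compare the two endpoints of $\mathcal T$. They are at least $2n/5$ apart, and each mixture is within $0.06$ of the null. This gives the last claim. ∎

### S.5 Proof of Theorem 3(b)

Use the dependent family with $D=1$, $a^{-2}=80\log s$ and $\omega=4\kappa^2$. Condition (S.8) holds for large $s$. Since $|R|\le k/s$, Lemma S.3 gives

$$
|\chi-1|\le C(\log s)k^2/s^2\quad\text{if }k\le s/8,\qquad|\chi-1|\le C\sqrt s\quad\text{always}.
$$

Write each one-observation likelihood ratio as one plus a centered function, and expand their product. Terms indexed by different sets of observations are orthogonal under the null. Terms involving more than $q$ observations are orthogonal to $U$. The centered functions for $w$ and $w'$ have inner product $\omega(\chi-1)$. By Cauchy–Schwarz,

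$$
(\mathbb E_1U-\mathbb E_0U)^2\le\operatorname{Var}_0U\sum_{j=1}^q\binom nj\omega^j\,\mathbb E(\chi-1)^j.
$$

We have $\mathbb P(k\ge i)\le(sp)^i$ with $sp\le2/s$, and $i^{2j}\le j^{2j}e^i$. Hence $\mathbb Ek^{2j}\le Csp\,j^{2j}$. Using $\binom nj\le(en/j)^j$, the event $\{k\le s/8\}$ contributes at most

$$
Csp\sum_{j=1}^q\Big(\frac{Cn\kappa^2j\log s}{s^2}\Big)^j\le Csp.
$$

For large $s$, the event $\{k>s/8\}$ contributes at most

$$
2s^{3q}(sp)^{s/8}\le2s^{s/10}(2/s)^{s/8-1}\,sp\le sp.
$$

The result follows from $sp\le2d^{-1/3}$. ∎

## References

A. S. Bandeira, D. Kunisky and A. S. Wein. Computational hardness of certifying bounds on constrained PCA problems. *ITCS*, 2020.

J. Banks, C. Moore, R. Vershynin, N. Verzelen and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Transactions on Information Theory*, 2018.

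M. Brennan, G. Bresler, S. B. Hopkins, J. Li and T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. *COLT*, 2021.

R.-D. Buhai, J. Ding and S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. *COLT*, 2024.

L. Cai, M. Xu and Z. Zhou. Distributional change point analysis: high dimensionality, nonstationary dependence, and computational constraints. arXiv:2611.22422, 2026.

M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

F. Enikeeva and Z. Harchaoui. High-dimensional change-point detection under sparse alternatives. *Annals of Statistics*, 47:2051–2079, 2019.

J. Forster and M. K. Warmuth. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, 2002.

G. Gayraud and Y. Ingster. Detection of sparse additive functions. *Electronic Journal of Statistics*, 2012.

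P. R. Gerber, Y. Han and Y. Polyanskiy. Minimax optimal testing by classification. arXiv:2306.11085, 2023.

P. R. Gerber and Y. Polyanskiy. Likelihood-free hypothesis testing. *IEEE Transactions on Information Theory*, 2024.

O. Hagrass, B. K. Sriperumbudur and B. Li. Spectral regularized kernel two-sample tests. *Annals of Statistics*, 2024.

Z. Harchaoui, F. Bach and É. Moulines. Kernel change-point analysis. *NIPS*, 2008.

R. Kanrar, F. Jiang and Z. Cai. Model-free change-point detection using AUC of a classifier. arXiv:2404.06995, 2024.

J. Kelner, F. Koehler, R. Meka and D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*, 2024.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

S. Kotekal and C. Gao. Minimax signal detection in sparse additive models. *IEEE Transactions on Information Theory*, 2024.

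H. Liu, C. Gao and R. J. Samworth. Minimax rates in sparse, high-dimensional change point detection. *Annals of Statistics*, 2021.

J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique*, 2022.

C. M. Madrid Padilla, H. Xu, D. Wang, O. H. Madrid Padilla and Y. Yu. Change point detection and inference in multivariable nonparametric models under mixing conditions. arXiv:2301.11491, 2023.

O. H. Madrid Padilla, Y. Yu, D. Wang and A. Rinaldo. Optimal nonparametric multivariate change point detection and localization. *IEEE Transactions on Information Theory*, 68:1922–1944, 2021.

G. Raskutti, M. J. Wainwright and B. Yu. Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *Journal of Machine Learning Research*, 13:389–427, 2012.

N. Verzelen and E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 2018.

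T. Wang and R. J. Samworth. High dimensional change point estimation via sparse projection. *Journal of the Royal Statistical Society, Series B*, 80:57–83, 2018.

X. Xing, Z. Shang, H. Miao and P. Du. Model-free multivariate change point detection and localization with statistical guarantee. *Statistica Sinica*, doi:10.5705/ss.202024.0320.

P. Zhao and L. Feng. Nonparametric change-point detection and inference for high-dimensional distributions. arXiv:2609.14380, 2026.
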